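# Cesàro Mean Iterations Of Asymptotically Nonexpansive Mappings Beyond Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classifications: 47H09, 47H10.*

**Abstract**

Let $T$ be an asymptotically nonexpansive self-mapping, with constants $k_j$ and with a fixed point, of a closed convex set in a reflexive Banach space whose norm is uniformly Gâteaux differentiable. Under three scalar conditions, we prove that the viscosity iteration built on the Cesàro means of $T$ converges strongly if the space is superreflexive, or has the Kadec–Klee property, or if $k_N=1$ for some $N\ge1$. No asymptotic regularity is assumed. When $\{k_j\}$ is submultiplicative, $\sum(k_j-1)=\infty$ and the viscosity parameters are less than one, the three conditions are also necessary for the theorem to hold in all such Kadec–Klee spaces.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$. Following Goebel and Kirk [5], we call $T:C\to C$ *asymptotically nonexpansive* if

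$$\|T^jx-T^jy\|\le k_j\|x-y\|\qquad(x,y\in C,\ j\ge0),$$

where $k_0=1$, $k_j\ge1$ and $k_j\to1$. Nonexpansive mappings correspond to $k_j\equiv1$. We write $F(T)$ for the fixed point set and put

$$T_n=\frac1{n+1}\sum_{j=0}^nT^j,\qquad \theta_n=\frac1{n+1}\sum_{j=0}^n(k_j-1).$$

Let $f:C\to C$ be a contraction with constant $\rho\in[0,1)$, and let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one. We study the iteration

$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_nx_n. \tag{1}$$

In 1999, continuing the Hilbert space work [16], Shioji and Takahashi [18] treated (1) with $f$ constant and $\beta_n=0$. They obtained strong convergence in uniformly convex spaces with uniformly Gâteaux differentiable norm, provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$\sum_n\big((1-\alpha_n)(1+\theta_n)^2-1\big)^+<\infty. \tag{2}$$

For nonexpansive $T$, related theorems were given by Xu [21] in 2002 and, with Moudafi's viscosity term [12], by Song and Chen [19] in 2007. They too assume uniform convexity, under which Cesàro means are approximate fixed points [2]. Without it, earlier work has used a compact domain [8, 15] or, for schemes involving $T^n$, has assumed that $\|x_n-Tx_n\|\to0$ [3, 9].

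In 2009, Yang, Li and Cui [22, Theorem 9] stated the convergence of (1) for nonexpansive $T$ in a reflexive, strictly convex space with uniformly Gâteaux differentiable norm. They require $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. They also require *property (A)*, namely that $C$ be bounded and $\|T_nx-TT_nx\|\to0$ for every $x\in C$.

Our aim is to pass to asymptotically nonexpansive mappings without uniform convexity, compactness or asymptotic regularity, and to determine how large $\theta_n$ may be relative to $\alpha_n$. Put

$$q_n=1-(1-\rho)\alpha_n+\gamma_n\theta_n,$$

and define

$$s_0=r_0=1,\qquad s_{n+1}=\beta_ns_n+\alpha_n,\qquad r_{n+1}=q_nr_n+\alpha_n.$$

Our conditions are

$$\text{(C1)}\ \ \sum_n\alpha_n=\infty,\qquad\text{(C2)}\ \ s_n\to0,\qquad\text{(C3)}\ \ \sup_nr_n<\infty.$$

Let $X$ be reflexive with uniformly Gâteaux differentiable norm, and let $F(T)\neq\emptyset$. Theorem 9 below shows that (C1)–(C3) imply strong convergence of (1) in each of the following cases:

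- (a) $X$ is superreflexive;
- (b) $X$ has the Kadec–Klee property;
- (c) $k_N=1$ for some $N\ge1$.

Case (a) includes all uniformly smooth spaces. It contains the theorem of [18] and weakens (2) even in Hilbert space. Case (c) contains [22, Theorem 9], with property (A) and strict convexity deleted and with $\beta_n$ allowed to approach $0$ or $1$.

Theorem 12 is a converse. If $\alpha_n<1$, $k_{i+j}\le k_ik_j$ and $\sum(k_j-1)=\infty$, then (C1)–(C3) are necessary for the conclusion to hold throughout case (b). We do not claim that (C3) is necessary in each individual space.

In a general reflexive space with uniformly Gâteaux differentiable norm, we show that convergence for all admissible data is equivalent to a condition on $T$, called property (B). We do not know whether this property always holds outside (a)–(c).

## 2 Preliminaries

We denote the normalized duality mapping of $X$ by $J$. The norm is *uniformly Gâteaux differentiable* if, for every direction $y$, the quotient $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$ uniformly over unit vectors $x$. In that case $J$ is single-valued, and $x\mapsto\langle y,Jx\rangle$ is uniformly continuous on bounded sets for each $y$.

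The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. It is *superreflexive* if and only if it has an equivalent uniformly smooth norm (by [4] and duality). The square of such a norm has a derivative that is uniformly continuous on bounded sets.

Let $X$ be reflexive, and fix a Banach limit $\mu$. For a bounded sequence $\{w_j\}$ in $X$, define $\mu_jw_j\in X$ by $\langle\mu_jw_j,x^*\rangle=\mu_j\langle w_j,x^*\rangle$. This vector lies in $\overline{\mathrm{co}}\{w_j:j\ge m\}$ for all $m$, and

$$\|\mu_jw_j\|^2\le(\mu_j\|w_j\|)^2\le\mu_j\|w_j\|^2.$$

Consider the real functions on $C$ that are bounded on bounded sets. A linear functional $\pi$ on them is *carried by* $D\subseteq C$ if $\pi(h)\le\sup_Dh$ for all $h$. It is a *mean* if some bounded set carries it, and it is *invariant* if $\pi(h\circ T)=\pi(h)$ for all $h$. For a mean $\pi$ and a Lipschitz mapping $\Phi:C\to X$, the vector $\pi(\Phi)$ is again defined by duality. By separation, $\pi(\Phi)\in\overline{\mathrm{co}}\,\Phi(D)$ whenever $D$ carries $\pi$.

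We quote three results.

LEMMA 1. [11] If $J$ is single-valued, then $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for all $x,y\in X$.

LEMMA 2. [10] Suppose that $a_n\ge0$, $t_n\in[0,1]$, $\sum t_n=\infty$, $\varepsilon_n\to0$ and $a_{n+1}\le(1-t_n)a_n+t_n\varepsilon_n$. Then $a_n\to0$.

LEMMA 3. [13, 1] Let $K$ be a nonempty bounded closed convex subset of a reflexive space. The fixed point set of a nonexpansive self-mapping of $K$ is a nonempty nonexpansive retract of $K$.

The existence statement in Lemma 3 is Theorem 1.1 of the recent preprint [13], and the retraction comes from Bruck's theorem [1]. We use this lemma only in case (c).

## 3 Main Results

Until Theorem 12, $X$ is reflexive and $T:C\to C$ is asymptotically nonexpansive with a fixed point $p_0$. We put $\kappa=\sup_jk_j$.

Let $\mathcal L$ be the family of convex Lipschitz functions $\phi:C\to[0,\infty)$ such that $\phi\circ T^j\le k_j\phi$ for all $j$. It contains $\|\cdot-w\|$ for each $w\in F(T)$. For $b\in C$, let

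$$K(b)=\{y\in C:\phi(y)\le\phi(b)\text{ for all }\phi\in\mathcal L\}.$$

This set is convex and weakly compact, it contains $b$, and $K(y)\subseteq K(b)$ for $y\in K(b)$. Since $k_j\to1$,

$$\bigcap_m\overline{\mathrm{co}}\{T^jb:j\ge m\}\subseteq K(b). \tag{3}$$

We say that $T$ has *property (B)* if $K(b)\cap F(T)\ne\emptyset$ for all $b\in C$.

The sets $K(b)$ play the role of the sets with property (P) in Lim and Xu [9]. The next lemma adapts familiar minimal set and retraction arguments; compare [7, 9].

LEMMA 4. In cases (b) and (c), $T$ has property (B).

PROOF. (b) By weak compactness and Zorn's lemma, $K(b)$ contains a minimal set of the form $K(y)$. For $w\in K(y)$ we have $K(w)=K(y)$, so every $\phi\in\mathcal L$ is constant on $K(y)$.

If a subsequence of $\{T^jy\}$ converges weakly to $w$, then $w\in K(y)$ by (3). Hence

$$\|w-p_0\|=\|y-p_0\|\ge\limsup_j\|T^jy-p_0\|,$$

and the Kadec–Klee property makes the convergence strong. So the orbit of $y$ is relatively compact. Its set $\Omega$ of cluster points is nonempty and compact, with $T\Omega=\Omega\subseteq K(y)$.

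The function $\phi(w)=\max_{z\in\Omega}\|z-w\|$ belongs to $\mathcal L$, so it equals $d=\operatorname{diam}\Omega$ throughout $K(y)$. If $d>0$, take a $d/2$-net of $m$ points in $\Omega$. At its average, $\phi\le d-d/(2m)$, a contradiction. Thus $\Omega$ consists of one point, which is fixed.

(c) The nonexpansive mapping $T^N$ preserves $K(b)$. Lemma 3 gives a nonexpansive retraction $R$ of $K(b)$ onto $A=K(b)\cap F(T^N)$. On $A$ we have $T=T^{1+nN}$ for all $n$. By (3) and $k_j\to1$, it follows that $T$ maps $A$ nonexpansively into itself. By Lemma 3, $TR$ has a fixed point in $K(b)$. This point lies in $A$, so $T$ fixes it. ∎

In the setting of [22], where $k_1=1$ and $X$ is strictly convex, Lemma 3 is not needed: the unique point of $K(b)$ nearest to $p_0$ is fixed.

For bounded domains in superreflexive spaces, the existence of a fixed point follows by combining [13] with Wiśnicki's theorem [20]. We need one in $K(b)$, and give a direct proof. Weak limits serve as predictions of nested compositions in [13], and our smoothness estimate is of the kind used by Kalton and Randrianarivony [6].

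LEMMA 5. In case (a), $T$ has property (B).

PROOF. We show that for every $b\in C$ and $\eta>0$ there is $y\in K(b)$ with

$$\operatorname{diam}K(y)\le2\eta,\qquad\|Ty-y\|\le(1+\kappa)\eta. \tag{4}$$

Applying this repeatedly with $\eta\to0$ produces nested sets $K(y)$ whose common point is fixed.

Put $R=\|b-p_0\|+1$, $D=\{z\in C:\|z-p_0\|\le R\}$ and $c=8\kappa^2R$. Choose an equivalent uniformly smooth norm $|\cdot|\ge\|\cdot\|$, and let $w'\in X^*$ denote the derivative of $|\cdot|^2$ at $w$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$|w+u|^2\le|w|^2+\langle u,w'\rangle+\|u\|\,\omega(\|u\|)\qquad(\|w\|,\|u\|\le c). \tag{5}$$

Choose $\varepsilon\in(0,1)$ and then $n\ge1$ so that

$$\big(\varepsilon+c\,\omega(c\varepsilon)\big)^{1/2}+c(1-\varepsilon)^n\le\eta. \tag{6}$$

Let $Gz=\varepsilon b+(1-\varepsilon)z$, and define

$$\pi_0(h)=\mu_m\,h(T^mb),\qquad\pi_{i+1}(h)=\mu_m\,\pi_i(h\circ T^m\circ G).$$

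Suppose $\phi\in\mathcal L$ and $\phi(b)<a'<a$. Then $T^mG$ maps $\{\phi\le a'\}$ into $\{\phi\le a\}$ for large $m$. By induction, each $\pi_i$ is a well-defined mean, carried by $\{\phi\le a\}$ whenever $\phi\in\mathcal L$ and $a>\phi(b)$. In particular, $D$ carries $\pi_i$, and

$$y:=\pi_n(\mathrm{id})\in K(b).$$

Each $\pi_i$ is invariant, because $\mu$ is shift invariant. So if $\Phi:C\to X$ is $L$-Lipschitz, then

$$\|\pi_i(\Phi T^mG)-\pi_i(\Phi)\|=\|\pi_i(\Phi T^mG-\Phi T^m)\|\le2L\kappa R\varepsilon.$$

Applying $\mu_m$ gives the same bound for $\|\pi_{i+1}(\Phi)-\pi_i(\Phi)\|$. Therefore the vectors $u_m=\pi_i(\Phi T^mG)-\pi_{i+1}(\Phi)$ satisfy

$$\|u_m\|\le4L\kappa R\varepsilon,\qquad\mu_mu_m=0. \tag{7}$$

Fix an integer $M\ge1$. We shall choose $m_0,\dots,m_{n-1}$ successively, with $(k_{m_l})^n\le2$. Put $\Psi_0=\mathrm{id}$, $\Psi_{l+1}=\Psi_lT^{m_l}G$ and

$$w_{l,j}=\pi_{n-l}(T^j\Psi_l)-y,\qquad V_l=\frac1M\sum_{j=0}^{M-1}|w_{l,j}|^2.$$

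Invariance gives $V_0=0$. For all $j$, the mapping $T^j\Psi_l$ is $2\kappa(1-\varepsilon)^l$-Lipschitz and sends $D$ into the ball of radius $2\kappa R$ about $p_0$. In particular, $\|w_{l,j}\|\le c$.

Suppose $\Psi_l$ has been chosen. Let $u_{j,m}$ be the vectors in (7) for $\Phi=T^j\Psi_l$ and $i=n-l-1$, so that $\|u_{j,m}\|\le c\varepsilon(1-\varepsilon)^l$. The scalar sequence

$$m\longmapsto\frac1M\sum_{j=0}^{M-1}\langle u_{j,m},w_{l,j}'\rangle$$

has Banach limit zero. Hence it is at most $\varepsilon/n$ for arbitrarily large $m$. Take such an index as $m_l$. Since $w_{l+1,j}=w_{l,j}+u_{j,m_l}$, (5) gives

$$V_{l+1}\le V_l+\varepsilon/n+c\varepsilon(1-\varepsilon)^l\omega(c\varepsilon).$$

Thus $V_n\le\varepsilon+c\,\omega(c\varepsilon)$.

Put $z_M=\Psi_n(b)$. Then $\|T^jz_M-\pi_0(T^j\Psi_n)\|\le c(1-\varepsilon)^n$, and (6) yields

$$\frac1M\sum_{j=0}^{M-1}\|T^jz_M-y\|\le\eta.$$

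Here $y$ does not depend on $M$, and all the points $T^jz_M$ lie in one bounded set. Consequently

$$\psi(w)=\limsup_{M\to\infty}\frac1M\sum_{j=0}^{M-1}\|T^jz_M-w\|$$

is unchanged when the range of $j$ is shifted by a fixed amount. So $\psi\in\mathcal L$ and $\psi(y)\le\eta$. Finally, $\|w_1-w_2\|\le\psi(w_1)+\psi(w_2)$ for all $w_1,w_2\in C$, which gives (4). ∎

We identify the limit of (1) through an implicit scheme. Define $Sy=\mu_jT^jy$. Since $k_j\to1$, the mapping $S:C\to C$ is nonexpansive. It fixes each point of $F(T)$, and $Sy\in K(y)$ by (3). For $t\in(0,1)$, the contraction principle gives a unique $z_t\in C$ with

$$z_t=tf(z_t)+(1-t)Sz_t.$$

The minimization below follows Reich [14]. We apply it to the orbit of $z_t$, because $z_t$ is not known in advance to be an approximate fixed point of $T$.

THEOREM 6. Suppose that the norm of $X$ is uniformly Gâteaux differentiable and that $T$ has property (B). As $t\to0$, the points $z_t$ converge strongly to the unique $p\in F(T)$ satisfying

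$$\langle f(p)-p,J(w-p)\rangle\le0\qquad(w\in F(T)). \tag{8}$$

Moreover,

$$\phi(p)\le\phi\big(p+\lambda(f(p)-p)\big)\qquad(\phi\in\mathcal L,\ 0\le\lambda\le1). \tag{9}$$

PROOF. We have $\|z_t-p_0\|\le\|f(p_0)-p_0\|/(1-\rho)$. Let $\mathcal U$ be an ultrafilter on $(0,1)$ converging to $0$, and put

$$\phi_0(y)=\Big(\lim_{\mathcal U}\mu_j\|T^jz_t-y\|^2\Big)^{1/2}.$$

Minkowski's inequality and shift invariance show that $\phi_0\in\mathcal L$. Being coercive, $\phi_0$ attains its minimum on $C$. By property (B), it does so at some $p\in F(T)$.

Write $v=f(p)-p$ and $w_{t,j}=T^jz_t-p$. For $0<\lambda\le1$, Lemma 1 gives

$$0\le\phi_0(p+\lambda v)^2-\phi_0(p)^2\le-2\lambda\lim_{\mathcal U}\mu_j\langle v,J(w_{t,j}-\lambda v)\rangle.$$

Dividing by $\lambda$ and letting $\lambda\to0$, we obtain $\lim_{\mathcal U}\mu_j\langle v,Jw_{t,j}\rangle\le0$ by uniform continuity. For the same reason,

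$$\varepsilon_t:=\mu_j\langle v,J(tv+(1-t)w_{t,j})\rangle$$

satisfies $\lim_{\mathcal U}\varepsilon_t\le0$. Now

$$z_t-p-t\big(f(z_t)-f(p)\big)=\mu_j\big(tv+(1-t)w_{t,j}\big).$$

Using convexity first and Lemma 1 afterwards, we find

$$(1-\rho t)^2\|z_t-p\|^2\le\mu_j\|tv+(1-t)w_{t,j}\|^2\le(1-t)^2\|z_t-p\|^2+2t\varepsilon_t.$$

Hence $(1-\rho)(2-t-\rho t)\|z_t-p\|^2\le2\varepsilon_t$, and $z_t\to p$ along $\mathcal U$.

Let $\phi\in\mathcal L$. The convex function $\tau\mapsto\phi(\tau f(z_t)+(1-\tau)Sz_t)$ is no larger at $0$ than at $t$, so it is nondecreasing on $[t,1]$. Thus $\phi(z_t)\le\phi(z_t+\lambda(f(z_t)-z_t))$, and (9) follows in the limit.

To obtain (8), take $\phi=\|\cdot-w\|$ in (9), apply Lemma 1 and let $\lambda\to0$. If $p'\in F(T)$ also satisfies (8), adding the two inequalities gives $\|p-p'\|^2\le\rho\|p-p'\|^2$. So $p$ is unique and does not depend on $\mathcal U$, whence $z_t\to p$. ∎

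We turn to (1). Define finitely supported positive measures on $C$ by

$$\sigma_0=0,\qquad\sigma_{n+1}=\beta_n\sigma_n+\frac{\gamma_n}{n+1}\sum_{j=0}^n\delta_{T^jx_n}.$$

By induction, $\sigma_n$ has total mass $1-s_n$. We shall also use the identity

$$q_n=\beta_n+\rho\alpha_n+\gamma_n(1+\theta_n).$$

LEMMA 7. Assume (C1)–(C3). Then:

(i) $\prod_{n\ge m}q_n=0$ for every $m$;

(ii) the set $D=\{T^jx_n:j,n\ge0\}$ is bounded;

(iii) $\lim_{\mathcal V}\sigma_n$ is an invariant mean carried by $D$, for every free ultrafilter $\mathcal V$ on $\mathbb N$.

PROOF. (i) Since $q_n+\alpha_n\ge1$, we have $r_n\ge1$. With $\bar r=\sup r_n$, we have $q_nr_n\le r_{n+1}(1-\alpha_n/\bar r)$. Therefore

$$\prod_{i=m}^nq_i\le\bar r\prod_{i=m}^n(1-\alpha_i/\bar r)\to0.$$

(ii) From (1),

$$\|x_{n+1}-p_0\|\le q_n\|x_n-p_0\|+\alpha_n\|f(p_0)-p_0\|.$$

So $\|x_n-p_0\|$ is at most a constant multiple of $r_n$. Also $\|T^jx_n-p_0\|\le\kappa\|x_n-p_0\|$.

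(iii) The masses tend to one by (C2). For $a_n=|\sigma_n(h\circ T-h)|$, telescoping gives

$$a_{n+1}\le\beta_na_n+(1-\beta_n)\frac{2\sup_D|h|}{n+1}.$$

Since $\sum(1-\beta_n)=\infty$, Lemma 2 shows that $a_n\to0$. ∎

The following criteria make the conditions easy to check.

EXAMPLE 8. Assume (C1). If $\alpha_n=o(1-\beta_n)$, then (C2) holds by Lemma 2. This covers the parameters of [18] and [22]. It also covers $\alpha_n=(n+1)^{-1}$ with $\beta_n=1-(n+1)^{-1/2}$.

Next let $0\le c<1-\rho$, $A=(1-\rho-c)^{-1}$ and $\zeta_n=\gamma_n\theta_n-c\alpha_n$. Then

$$r_{n+1}-A=(1-\alpha_n/A)(r_n-A)+\zeta_nr_n. \tag{10}$$

Hence $\max\{r_{n+1},A\}\le(1+\zeta_n^+)\max\{r_n,A\}$, so (C3) holds whenever $\sum\zeta_n^+<\infty$. In particular, (C3) is automatic when $k_j\equiv1$. When $\rho=0$ and $\beta_n=0$, it follows from (2) on taking $c=1/2$.

By (10) and Lemma 2, $\limsup r_n\le A$ if eventually $\zeta_n\le0$, and $\liminf r_n\ge A$ if eventually $\zeta_n\ge0$. So if $\gamma_n\theta_n/\alpha_n\to\ell\in[0,\infty]$, then

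$$r_n\to\frac1{1-\rho-\ell}\quad\text{if }\ell<1-\rho,\qquad r_n\to\infty\quad\text{if }\ell\ge1-\rho. \tag{11}$$

We can now prove the main theorem. As in the Banach limit method of [17], the variational inequality is tested against an invariant mean. Here the mean is taken over the points $T^jx_n$ that make up the iterates.

THEOREM 9. Let $X$ be a reflexive Banach space with uniformly Gâteaux differentiable norm, and let $C\subseteq X$ be nonempty, closed and convex. Let $T:C\to C$ be asymptotically nonexpansive with $F(T)\neq\emptyset$, and let $f:C\to C$ be a contraction with constant $\rho$. Assume one of (a), (b), (c), or more generally that $T$ has property (B). If (C1)–(C3) hold, then the sequence (1) converges strongly to the unique $p\in F(T)$ satisfying (8).

PROOF. By Lemmas 4 and 5, property (B) holds in all cases. Take $p$ from Theorem 6 and put $v=f(p)-p$. Define

$$d_0=x_0-f(p),\qquad d_{n+1}=\beta_nd_n+\alpha_n\big(f(x_n)-f(p)\big).$$

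Induction on (1) gives

$$x_n-p=d_n+s_nv+\int(z-p)\,d\sigma_n(z). \tag{12}$$

Fix $\varepsilon>0$, and set

$$H(w)=(\|w\|^2+\varepsilon^2)^{1/2},\qquad h_\tau(z)=H(z-p+\tau v)-H(z-p).$$

The function $H$ is convex and $1$-Lipschitz, and $H(T^jz-T^jy)\le k_jH(z-y)$. Concavity of the square root and Lemma 1 give, for $\lambda>0$,

$$H(w+\lambda v)+H(w-\lambda v)-2H(w)\le\frac\lambda\varepsilon\big|\langle v,J(w+\lambda v)-J(w-\lambda v)\rangle\big|.$$

We may therefore fix $\lambda\in(0,1]$ such that $h_\lambda+h_{-\lambda}\le\lambda\varepsilon/2$ on the set $D$ of Lemma 7.

Let $\pi=\lim_{\mathcal V}\sigma_n$ for a free ultrafilter $\mathcal V$. Since $\pi$ is invariant, the function $y\mapsto\pi(H(\cdot-y))$ belongs to $\mathcal L$. By (9), $\pi(h_{-\lambda})\ge0$, and so $\pi(h_\lambda)\le\lambda\varepsilon/2$. As $\mathcal V$ was arbitrary, $\sigma_n(h_\lambda)\le\lambda\varepsilon$ for all large $n$.

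By (C2), we also have $\tau_n:=s_n/(1-s_n)\le\min\{\lambda,2s_n\}$ for all large $n$. Convexity in $\tau$ then yields an index $m$ such that

$$\sigma_n(h_{\tau_n})\le\frac{\tau_n}\lambda\sigma_n(h_\lambda)\le2\varepsilon s_n\qquad(n\ge m).$$

In $X\oplus_2\mathbb R$, equation (12) can be written

$$(x_n-p,\varepsilon)=(d_n,0)+(0,\varepsilon s_n)+\int(z-p+\tau_nv,\varepsilon)\,d\sigma_n(z).$$

Taking norms, we obtain for $n\ge m$

$$H(x_n-p)\le A_n:=\|d_n\|+\int H(z-p)\,d\sigma_n(z)+3\varepsilon s_n.$$

The recursions for $d_n$, $\sigma_n$ and $s_n$ now give

$$A_{n+1}\le\beta_nA_n+\big(\rho\alpha_n+\gamma_n(1+\theta_n)\big)H(x_n-p)+3\varepsilon\alpha_n\le q_nA_n+3\varepsilon\alpha_n.$$

Thus $A_{n+1}-3\varepsilon r_{n+1}\le q_n(A_n-3\varepsilon r_n)$ for $n\ge m$. By Lemma 7(i),

$$\limsup_n\|x_n-p\|\le3\varepsilon\sup_nr_n.$$

Letting $\varepsilon\to0$ finishes the proof. ∎

COROLLARY 10. Let $X$ be reflexive with uniformly Gâteaux differentiable norm, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. If $\sum\alpha_n=\infty$ and $\alpha_n=o(1-\beta_n)$, then (1) converges strongly to the solution of (8).

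PROOF. Apply case (c) of Theorem 9 and Example 8. ∎

The next result shows that property (B) cannot be weakened.

PROPOSITION 11. Suppose that (1) converges strongly to a fixed point of $T$ for every constant $f$, every $x_0$, and all parameters satisfying (C1)–(C3) with $\rho=0$. Then $T$ has property (B).

PROOF. Given $b\in C$, take $f\equiv b$, $x_0=b$, $\beta_n=0$ and $\alpha_n=\min\{1,\sqrt{\theta_n}+(n+1)^{-1}\}$. Since $\theta_n\to0$, conditions (C1) and (C2) hold, and $r_n\to1$ by (11). For $\phi\in\mathcal L$ we have $\phi(x_{n+1})\le q_n\phi(x_n)+\alpha_n\phi(b)$, so $\phi(x_n)\le r_n\phi(b)$. The limit of $\{x_n\}$ therefore belongs to $K(b)$. ∎

It remains to examine the scalar conditions.

THEOREM 12. Fix $\rho\in[0,1)$, parameters with $\alpha_n<1$, and constants $k_j\ge1$ with $k_0=1$, $k_j\to1$ and $k_{i+j}\le k_ik_j$. Suppose that the conclusion of Theorem 9 holds for all $C,T,f,x_0$ with these constants and $F(T)\ne\emptyset$, in every reflexive Kadec–Klee space with uniformly Gâteaux differentiable norm. Then (C1) and (C2) hold. If $\sum(k_j-1)=\infty$, then (C3) holds as well.

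The best constants $k_j=\max\{1,\operatorname{Lip}(T^j)\}$ of a mapping always satisfy $k_{i+j}\le k_ik_j$.

PROOF. First let $C=[0,1]\subset\mathbb R$ and $x_0=1$. For $T=\mathrm{id}$ and $f\equiv0$, we have $p=0$ and $x_n=\prod_{i<n}(1-\alpha_i)$. This forces (C1). For $T\equiv0$ and $f\equiv1$, we have $p=0$ and $x_n\ge s_n$. This forces (C2).

Now assume that $\sum(k_j-1)=\infty$ and $\sup r_n=\infty$. We construct an unbounded iteration.

*Step 1. A perturbed recursion.* Fix integers $n_0\ge2\kappa$ and $n_1>n_0$ with $\sum_{n_0\le n<n_1}\alpha_n\ge2r_{n_0}$. Put

$$q_n'=q_n-\frac{2\kappa\gamma_n}{n+1},\qquad r'_{n_1}=0,\qquad r'_{n+1}=q'_nr'_n+\alpha_n\quad(n\ge n_1).$$

Then $q_n'\ge0$ for $n\ge n_0$. We claim that $\{r'_n\}$ is unbounded.

For large $n$ we can write $q_n-q_n'=\varepsilon_n\gamma_n\theta_n$, where

$$\varepsilon_n=\frac{2\kappa}{\sum_{j\le n}(k_j-1)}\to0.$$

So eventually $q_n'\ge1-\alpha_n$, and (C1) gives $\liminf r_n'\ge1$. The numbers $R_n=2r_n'-1$ are therefore eventually positive. For large $n$ they satisfy

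$$R_{n+1}=q_nR_n+(1+\rho)\alpha_n+\gamma_n\theta_n(1-2\varepsilon_nr_n').$$

If $\{r_n'\}$ were bounded, we would eventually have $R_{n+1}\ge q_nR_n+\alpha_n$. Then $r_n$ would eventually be at most a constant multiple of $R_n$, a contradiction.

*Step 2. A finite-dimensional mapping.* Let $N\ge\max\{4,n_1\}$. Let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$, and let $P$ be the convex cone generated by $e_1,\dots,e_N$. For $x=\sum_{j=1}^N\xi_je_j\in P$, put

$$g_j(x)=2\xi_j-\|x\|_1\quad(1\le j\le N),\qquad g_0(x)=\|x\|_1-2\max_j\xi_j.$$

These functions are $1$-Lipschitz for $\|\cdot\|_1$, and $g_i+g_j\le0$ for $i\ne j$. The vector

$$\Pi x=\sum_{j=0}^Ng_j(x)^+e_j$$

lies on a coordinate axis and has norm $|g_0(x)|$.

The mapping $\Pi$ is nonexpansive for $\|\cdot\|_1$. If $\Pi x$ and $\Pi y$ lie on the same axis, the required inequality follows from the Lipschitz bound for $g_j^+$. If $\Pi x=ae_i$ and $\Pi y=be_j$ with $i\ne j$ and $a,b>0$, then

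$$a+b\le g_i(x)-g_i(y)\le\|x-y\|_1.$$

Define a linear operator by $Le_j=(k_{j+1}/k_j)e_{j+1}$ for $j<N$ and $Le_N=0$. Submultiplicativity gives $\|L^m\|_{1\to1}\le k_m$. The mapping $U=L\Pi$ takes $P$ into the nonnegative axes through $e_1,\dots,e_N$, and $\Pi$ is the identity on these axes. Hence, for $m\ge1$,

$$U^m=L^m\Pi,\qquad\|U^mx-U^my\|_1\le k_m\|x-y\|_1.$$

Also, $U$ is positively homogeneous.

*Step 3. Growth of the iterates.* Let $u=N^{-1}\sum_{j=1}^Ne_j$. Let $\{y_n\}$ be the sequence (1) for $T=U$, $f(x)=\rho x+u$ and $y_0=u$. Put $c_n=g_0(y_n)$, so that $|c_n|\le\|y_n\|_1\le r_n$. Since $g_0$ is concave and positively homogeneous, and $g_0(u)\ge1/2$,

$$c_{n+1}\ge\frac{\alpha_n}2+(\rho\alpha_n+\beta_n)c_n+\frac{\gamma_n}{n+1}\Big(c_n+g_0\Big(\sum_{j=1}^nU^jy_n\Big)\Big).$$

Let $n_0\le n\le N$. If $c_n\ge0$, then $U^jy_n=k_jc_ne_j$ for $1\le j\le n$, and so

$$c_{n+1}\ge q_n'c_n+\alpha_n/2\ge0.$$

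Suppose instead that $c_n<0$. The nonzero vectors among the $U^jy_n$, $j\ge1$, lie on distinct axes and have norm at most $\kappa|c_n|$. Thus $g_0(\sum_{j=1}^nU^jy_n)\ge\kappa c_n$. Since $n\ge\kappa$, this gives $c_{n+1}\ge c_n+\alpha_n/2$.

By the choice of $n_1$, these two estimates imply $c_{n_1}\ge0$. The first estimate then yields $\|y_N\|_1\ge c_N\ge r'_N/2$.

*Step 4. The space.* For $1<\nu<2$, put $U_\nu=N^{1/\nu-1}U$. Since $\|x\|_\nu\le\|x\|_1\le N^{1-1/\nu}\|x\|_\nu$ on $\mathbb R^N$, each $U_\nu^m$ is $k_m$-Lipschitz on the positive cone of $\ell_\nu^N$.

By Step 1, for each $i\ge1$ we can choose $N=N_i$ with $r'_{N_i}>2\cdot4^i$. By continuity, we can then choose $\nu_i$ so close to $1$ that the iteration of Step 3, with $U_{\nu_i}$ in place of $U$, satisfies $\|y_{N_i}\|_{\nu_i}>4^i$. Set

$$X=\Big(\bigoplus_{i\ge1}\ell_{\nu_i}^{N_i}\Big)_{\ell_2}.$$

As an $\ell_2$-sum of finite-dimensional spaces, $X$ is reflexive and has the Kadec–Klee property. In a finitely supported direction, the increment of the squared norm involves only finitely many uniformly smooth blocks. Such directions are dense, so the norm is uniformly Gâteaux differentiable.

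Let $C$ be the positive cone of $X$, and let $T$ act as $U_{\nu_i}$ on the $i$th block. Then $T0=0$ and each $T^m$ is $k_m$-Lipschitz. Let $u_i$ be the vector $u$ of the $i$th block, and take

$$x_0=(2^{-i}u_i)_i,\qquad f(x)=\rho x+x_0.$$

By homogeneity, the $i$th block of $x_{N_i}$ has norm greater than $2^i$. So $\{x_n\}$ is unbounded, contrary to the hypothesis. ∎

Combining Theorems 9 and 12 with (11) gives a sharp threshold.

COROLLARY 13. Let $\rho$ and $\{k_j\}$ be as in Theorem 12, with $\sum(k_j-1)=\infty$. Assume $0<\alpha_n<1$, (C1), (C2) and $\gamma_n\theta_n/\alpha_n\to\ell$. Then (1) converges strongly to the solution of (8), for all the spaces and data considered in Theorem 12, if and only if $\ell<1-\rho$.

For instance, take $k_j=1+j^{-1/2}$ for $j\ge1$, $\rho=0$, $\beta_n=0$ and $\alpha_n\in(0,1)$ with $\alpha_n\sim cn^{-1/2}$. Then $\theta_n\sim2n^{-1/2}$, so convergence throughout this class holds exactly when $c>2$. Condition (2) requires $c\ge4$.
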